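\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\step}[1]{\stackrel{#1}{\longrightarrow}}
\newcommand{\pbis}{\precapprox}
\newcommand{\req}{\mathit{req}}
\newcommand{\alw}{\mathit{alw}}
\newcommand{\cov}{\mathit{cov}}
\newcommand{\spt}{\mathit{sup}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\Conf}{\mathit{Conf}}
\newcommand{\Wit}{\mathbf{Wit}}
\newcommand{\Slate}{\mathbf{S}_{\mathrm{late}}}
\newcommand{\Glate}{\mathbf{G}_{\mathrm{late}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cf}{\mathrel{\#}}
\title{Existence of Finite Maximally Permissive Controlled Systems
modulo Partial Bisimilarity Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We study the synthesis of finite controlled systems from finite
non-deterministic plants, where partial bisimilarity both expresses
controllability and compares solutions. We prove that the existence of a
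maximally permissive solution is undecidable, and in fact
$\Sigma^0_1$-complete. This holds under full observation, with one
controllable and one uncontrollable event, and for a single fixed invariant
requirement. Only the plant and its state labels vary. The requirement belongs
to the modal logic of van Hulst, Reniers and Fokkink, whose synthesis method
compares solutions by simulation. It follows that the size of a smallest
maximally permissive solution has no computable bound. For plants without
cycles of uncontrollable steps, we show that the problem is decidable for the
full modal $\mu$-calculus.
\end{abstract}

\section{Introduction}

This paper establishes a limit on controlled system synthesis for
non-deterministic plants. In the framework of van Hulst, Reniers and Fokkink
\cite{source}, one is given a finite \emph{plant} $k$ and a modal
\emph{requirement} $f$. A \emph{solution} is a finite system $s$ which satisfies
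$f$ and lies below $k$ in the partial bisimulation preorder, written
$s\pbis k$. This preorder says that $s$ results from $k$ by control.

In \cite{source}, maximal permissiveness is measured by a second preorder,
simulation. We measure it by partial bisimilarity itself. A solution $s$ is
then maximally permissive, or \emph{greatest}, if every other solution results
from $s$ by further control. This is exactly the condition under which $s$ can
replace the plant without the loss of any solution.

A printer illustrates the difference. Suppose that an uncontrollable
$\mathit{jam}$ may occur in either of two trays, after which one may open that
tray or retry. We require some $\mathit{jam}$ step after which retrying is
disabled. One solution adds a copy of the first jam state without the retry
option, and another adds such a copy of the second. Each simulates the whole
plant, but no solution lies above both in the partial bisimulation preorder. If
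a controllable step comes first, both alternatives can be offered side by side.
The question then becomes whether finitely many alternatives suffice.

We make two contributions. First, we show that no algorithm answers this
question. For one fixed requirement $f_0$ in the logic of \cite{source}, of the
same form as the printer requirement, the set of plants with a greatest solution
is $\Sigma^0_1$-complete (Theorem~\ref{thm:main}). The proof uses neither
liveness, nor partial observation, nor unrestricted disjunction. It does use
that solutions are finite, as they are in \cite{source}. Second, we show that
cycles of uncontrollable steps are necessary for this result. Without them the
problem is decidable for every $\mu$-calculus requirement
(Theorem~\ref{thm:acyclic}).

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:def}
states the problem. Section~\ref{sec:construction} constructs a plant from a
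Turing machine. Section~\ref{sec:correct} contains the theorems and their
proofs.

\section{Related Work}
\label{sec:related}

We compare earlier results by the preorder they use, the requirements they
admit, and whether they guarantee or decide that a greatest solution exists.

For deterministic plants and regular requirements, Ramadge and Wonham
\cite{rw} obtain a supremal controllable language. Partial bisimulation was
introduced by Rutten \cite{rutten} and extended to non-deterministic systems in
\cite{baeten}. It is compared with other notions of controllability in
\cite{keiren}. Synthesis for Hennessy--Milner logic yields solutions which
together simulate all others \cite{hml}, and \cite{source} gives a terminating
construction of a simulation-maximal result for a logic with invariants and
reachability. The closest work is its continuation in \cite{journal,thesis}. To
our knowledge, that work originates the use of partial bisimilarity for
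maximality with modal requirements, and it confines formulas
$\langle e\rangle f$ to controllable events. Our requirement contains one such
formula with an uncontrollable event, as \cite{source} permits.

Control for the $\mu$-calculus is treated by games in \cite{avw}. Pinchinat and
Riedweg \cite{pr} compute maximally permissive controllers whenever they exist,
in a deterministic setting. For non-deterministic plants and automata as
requirements, maximally permissive supervisors are constructed in
\cite{wang24,wang26}. The latter paper relates the supervised plant to its
requirement by a preorder of the same form as partial bisimilarity, but still
compares solutions by simulation.

Representing a formula by one or finitely many systems is studied by Boudol and
Larsen \cite{bl}, and for covariant-contravariant simulation by Aceto et al.\
\cite{aceto}. Both concern formulas without fixed points. We borrow the device
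of switching off one simulation clause by an extremal successor, which appears
in \cite{aceto}. We also use the Egli--Milner order \cite{plotkin}, canonical
models \cite{brv}, and the history track which makes a computation reversible
\cite{bennett}.

\section{Definitions}
\label{sec:def}

Events are either controllable or uncontrollable. State properties are drawn
from a countably infinite set.

\begin{definition}
A \emph{Kripke-LTS} consists of a finite set of states, each labeled by a
finite set of properties, a finite set of steps $x\step{e}x'$, and an initial
state.
\end{definition}

\begin{definition}
Partial bisimilarity $\pbis$ is the largest relation between states such that
$x\pbis y$ implies the following:
\begin{enumerate}
\item $x$ and $y$ have the same label;
\item if $x\step{e}x'$, then $y\step{e}y'$ for some $y'$ with $x'\pbis y'$;
\item if $y\step{e}y'$ and $e$ is uncontrollable, then $x\step{e}x'$ for some
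$x'$ with $x'\pbis y'$.
\end{enumerate}
Systems are compared through their initial states. Omitting the third clause
gives simulation.
\end{definition}

The logic of \cite{source} has the following grammar, where $b$ is a Boolean
combination of properties:
\[
f::=b\mid f\wedge f\mid b\vee f\mid[e]f\mid\langle e\rangle f\mid\square f
\mid\Diamond b\mid\mathit{dlf}.
\]
Here $[e]f$ and $\langle e\rangle f$ refer to all and to some $e$-successors,
$\square f$ and $\Diamond b$ refer to all and to some reachable states, and
$\mathit{dlf}$ asserts that a step exists. This is a fragment of the modal
$\mu$-calculus. With $u$ uncontrollable and $c$ controllable, our fixed
requirement is
\[
f_0=\square\,\bigl(\neg\mathit{main}\vee
\langle u\rangle(\mathit{aux}\wedge[c]\neg\mathit{bad})\bigr).
\]

\begin{definition}
A \emph{solution} for a plant $k$ and a requirement $f$ is a Kripke-LTS $s$
with $s\vDash f$ and $s\pbis k$. It is \emph{greatest} if $s'\pbis s$ for every
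solution $s'$. The synthesis problem is to find a greatest solution or to report
that there is none.
\end{definition}

\section{Construction}
\label{sec:construction}

The construction has three steps. We first introduce signatures, which describe
ordered families of graphs, and translate them into plants. We then encode the
configurations of a Turing machine as words. Finally we define a signature which
has finitely many maximal nodes exactly when the machine halts.

\begin{definition}
\label{def:sig}
A \emph{signature} is a finite poset $(\Sigma,\sqsubseteq)$ of \emph{sorts}
with maps $\req,\alw,\cov,\spt:\Sigma\to2^\Sigma$. These list the sorts which a
sort \emph{requires}, \emph{allows}, \emph{covers} and \emph{supports}. We
demand:
\begin{description}
\item[(S1)] $\cov(\sigma)$ is downward closed and $\spt(\sigma)$ is upward
closed. If $\sigma\sqsubseteq\sigma'$, then
$\cov(\sigma)\subseteq\cov(\sigma')$ and $\spt(\sigma)\supseteq\spt(\sigma')$.
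\item[(S2)] $\alw(\sigma)\cap\cov(\sigma)\subseteq\req(\sigma)\subseteq
\alw(\sigma)\setminus\spt(\sigma)$.
\item[(S3)] If $\sigma$ allows distinct sorts $\rho\sqsubseteq\rho'$, then it
covers $\rho$ but not $\rho'$.
\end{description}
A \emph{graph} is a possibly infinite directed graph with sorted nodes, in which
a node of sort $\sigma$ has children only of sorts in $\alw(\sigma)$, and at
least one of each sort in $\req(\sigma)$.
\end{definition}

We apply the four verbs to nodes through their sorts.

\begin{definition}
Write $t\le_0s$ if the sort of $t$ is below that of $s$. Write $t\le_{n+1}s$ if
$t\le_0s$ and the following hold:
\begin{description}
\item[(forth)] every child $t'$ of $t$ not covered by $s$ satisfies
$t'\le_ns'$ for some child $s'$ of $s$;
\item[(back)] every child $s'$ of $s$ not supported by $t$ satisfies
$t'\le_ns'$ for some child $t'$ of $t$.
\end{description}
Let $\le$ be the intersection of all $\le_n$. The signature is \emph{finitely
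generated} if there is a finite graph such that every node of every finite graph
lies below one of its nodes of the same sort.
\end{definition}

By (S1), these relations form a decreasing sequence of preorders. From now on
(forth) and (back) refer to $\le$. Together with $t\le_0s$ they imply $t\le s$.
Conversely, by the pigeonhole principle, $t\le s$ implies (forth) if $s$ has
finitely many children. It implies (back) if $t$ is \emph{finitely based},
meaning that every child of $t$ lies above one of finitely many children of $t$.
On finite graphs, $\le$ is thus the largest relation contained in $\le_0$ which
satisfies both clauses.

The plant records a sort by controllable steps, and implements covering and
supporting by constant successors. Colors make successors optional.

\begin{definition}
\label{def:plant}
A \emph{flag} is an element of $\Sigma\cup\{\mathit{real},\mathit{const}\}$. For
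each flag, and for $p_1$, $p_2$ and $\mathit{bad}$, take a deadlocked
\emph{leaf} labeled by that property alone. For $\kappa=1,2$ take states
$a_\kappa,a_\kappa^-$ labeled $\{\mathit{aux}\}$. Both have a $c$-step to the
leaf $p_\kappa$, and $a_\kappa$ also has one to the leaf $\mathit{bad}$.

A \emph{main state} $\langle\Phi,\kappa,N\rangle$, of \emph{color}
$\kappa\in\{0,1,2\}$, is labeled $\{\mathit{main}\}$. It has $c$-steps to the
leaves of the flags in $\Phi$. It has $u$-steps to $a_1$, $a_2$, the main states
in $N$, and to $a_\kappa^-$ if $\kappa\ne0$. Let ${\downarrow}\rho$ be the set
of sorts below $\rho$, let $N_\bot=\{\bot_1,\bot_2\}$ and
$N_\top=\{\top_1,\top_2\}$, and put
\begin{align*}
\bot_\kappa&=\langle\emptyset,\kappa,N_\bot\rangle,&
\top_\kappa&=\langle\text{all flags},\kappa,N_\top\rangle,\\
\bot^\rho&=\langle{\downarrow}\rho,1,N_\bot\rangle,&
\top^\rho&=\langle{\downarrow}\rho\cup\{\mathit{real},\mathit{const}\},1,N_\top\rangle,\\
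o^-&=\langle\{\mathit{const}\},1,N_\bot\rangle,&
o^+&=\langle\Sigma\cup\{\mathit{const}\},1,N_\bot\rangle.
\end{align*}
The set $C_\sigma$ of \emph{constants} consists of $\bot_2,\top_2,o^-,o^+$, all
$\bot^\rho$ with $\rho\in\spt(\sigma)$, and all $\top^\rho$ with
$\rho\in\cov(\sigma)$. For $\kappa=0,1$ put
\[
[\sigma,\kappa]=\bigl\langle{\downarrow}\sigma\cup\{\mathit{real}\},\ \kappa,\
C_\sigma\cup\{[\rho,1]:\rho\in\req(\sigma)\}\cup
\{[\rho,0]:\rho\in\alw(\sigma)\}\bigr\rangle.
\]
The initial state of the plant $k_\Sigma$ has the empty label. For each sort
$\sigma$ it has a $c$-step to an \emph{entry state} labeled $\{\sigma\}$, which
has a $c$-step to $[\sigma,1]$.
\end{definition}

For the second step, fix a deterministic Turing machine with a one-way infinite
tape which makes at least three steps on blank input. A \emph{configuration} is
a word of length at least $4$ with two tracks. One holds the tape, the head and
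the state, and the other holds a history. The partial map $\varphi$ appends a
blank cell, executes one instruction, and records that instruction on the
history track of the new cell. This map is injective, and its graph is
recognized by a finite automaton reading both words in parallel.

Let $\gamma_{11}$ be the initial configuration, of length $4$, and let
$\gamma_{j+1}=\varphi(\gamma_j)$. Then $|\gamma_j|=j-7$. Cells are numbered from
$1$. The \emph{view} $\gamma|_h$ consists of cells $h,\dots,h+5$ of $\gamma$,
with a special padding symbol for missing cells. Times $0,\dots,12$ are
\emph{early} and larger times are \emph{late}. In the names of types and sorts,
late times are identified when they are congruent modulo $3$.

\begin{definition}
For $j\ge12$ there are a \emph{high type} $H_j$ and a \emph{low type} $L_j$.
Different types have disjoint alphabets. For $j<12$, both names denote $H_{12}$.

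The $H_j$-word of $\gamma$ exists if $\varphi^{-1}(\gamma)$ and
$\varphi(\gamma)$ do. It has positions $0,\dots,|\gamma|$. Position $0$ holds a
fixed \emph{start letter}. The letter at $h\ge1$ \emph{shows}
$\varphi^{-1}(\gamma)|_h$ for time $j-1$ and $\gamma|_h$ for time $j$, and
\emph{predicts} $\varphi(\gamma)|_{h-1}$ for time $j+1$. These times are read
modulo $3$.

The $L_j$-word of $\gamma$ pairs the $H_j$-word of $\gamma$, letter by letter,
with the $H_{j+1}$-word of $\varphi(\gamma)$, omitting the last letter of the
latter. Its letter at $h\ge1$ shows only $\gamma|_h$, for time $j$, and predicts
whatever its components predict. A low letter lies below its two components.

The types $H_{12}$ and $L_{12}$ and their letters are \emph{rigid}: these types
contain only the word of $\gamma_{12}$.
\end{definition}

The words of each type form a regular language. We annotate the letters, first
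the high and then the low ones, with the states of the minimal deterministic
automaton, and keep only letters which occur. A letter \emph{follows} another if
it does so in some word. The sequences which begin with a start letter and
respect this relation are then exactly the prefixes of words.

The last letter of a word is \emph{final}. A letter above or equal to a final
letter is \emph{stopping}. Because of their views, final letters occur only in
the last position, and stopping letters only in the last two. A letter below a
final letter is final. We add a letter $*$, which follows every non-final,
non-rigid letter of a word and is followed by nothing. It is neither final nor
stopping, and is comparable only to itself.

The idea of the third step is as follows. A node called a gate has a required
child, its stamp, and optional children. An optional child above the stamp can
be added without lowering the gate. A maximal gate therefore has all such
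children, and they carry no information. Only its other optional children are
real choices. We arrange that these must bear the stamp of the next
configuration. A stamp stores its configuration as a chain of gates, one for
each cell, which bear the stamps of \emph{earlier} configurations. Each step of
the machine thus makes room for one more cell.

A stamp holds two copies of its configuration, in families $A$ and $B$. The
$A$-copy checks the $B$-copy of the next stamp. A family $K$ checks that the two
copies agree, and families $W_A$ and $W_B$ check that they do not break off.

The families $A$ and $B$ use all letters introduced so far. The family $K$ uses
copies of the high letters, unordered, any of which may follow any other. The
families $W_A$ and $W_B$ use two unordered letters $\bullet$ and $?$, where
$\bullet$ follows $\bullet$ and there are no other successions. A letter $d$
\emph{conflicts} with a letter $e$ of $A$ or $B$, written $d\cf e$, in three
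cases:
\begin{itemize}
\item $e=*$;
\item $d$ belongs to $A$ and predicts, for some time, a view different from one
which $e$ shows for that time;
\item $d$ belongs to $K$, and $e$ is neither a start letter nor below or equal
to the high letter $d$.
\end{itemize}
Lowering a letter preserves its predictions, and raising it preserves what it
shows. Hence a conflict persists when $d$ is lowered within its family or $e$ is
raised.

\begin{definition}
\label{def:sorts}
The sorts, with their required and allowed children, are as follows. Required
sorts are also allowed.
\begin{itemize}
\item There are \emph{gates} $G(F,i,e)$ and \emph{links} $S(F,i,d,e)$ for each
family $F$, time $i$ and letters $d,e$ of $F$, with these restrictions. The
families $B$ and $W_B$ begin at time $1$. In $A$ at time $0$, the letter $e$ is
a start letter. The letter at position $h$ of a rigid word serves as $e$ only at
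time $h$ in $A$, and only at time $h+1$ in $B$. Links of $W_A$ and $W_B$ have
$d=e=\bullet$.
\item A link $S(F,i,d,e)$ requires $G(F,i,e)$. In $W_A$ and $W_B$ it also
requires $G(F,i,?)$.
\item There are \emph{stamps} $X(\tau)$ for each type $\tau$, and $\hat X(\tau)$
for each high type. They require the \emph{roots} $S(A,0,e,e)$ and $S(B,1,e,e)$,
where $e$ is the start letter of $\tau$.
\item For $F\in\{K,W_A,W_B\}$ there are \emph{testers} $T_F$ and $\hat T_F$.
Both require a sort $Y_F$, which requires a sort $Z_F$. The latter allows the
links of $F$ of the earliest time.
\item A gate $G(F,i,e)$ requires four \emph{witnesses}: a stamp and one tester
for each of $K,W_A,W_B$. The stamp has type $L_i$ if $F=K$, and $H_i$ otherwise.
The witnesses carry hats exactly if $e=\bullet$. The gate allows $S(F,i+1,e,e')$
for each $e'$ following $e$. It requires this link if $F\in\{A,B\}$ and $e$ is
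rigid.
\end{itemize}
\end{definition}

Let $\Wit$ be the set of stamp and tester sorts. Let $\mathbf S_0$ consist of
the links of time $0$ and the $Y_F$, and let $\mathbf G_0$ consist of the gates
of time $0$ and the $Z_F$. Write $\Slate$ and $\Glate$ for the late links and
gates, and $\mathbf A_i$ and $\mathbf B_i$ for the links of $A$ and $B$ of time
$i$. Put $\mathbf O=\Wit\cup\mathbf G_0$.

The \emph{universal pairs} are $(K,A)$, $(A,B)$, $(W_A,A)$ and $(W_B,B)$, with
both members taken at the same time. The \emph{existential pair} is $(K,B)$,
with $K$ at time $i$ and $B$ at time $i+1$.

\begin{definition}
\label{def:order}
The order on sorts is generated by three rules.
\begin{description}
\item[(O1)] Raising letters raises a sort of $A$ or $B$, and removing a hat
raises a witness. The sort $X(L_j)$ is below $X(H_j)$ and $X(H_{j+1})$.
\item[(O2)] In each pair, every link of the first member is below every link of
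the second. A gate of the first with letter $d$ is below a gate of the second
with letter $e$ if $e=*$, or if $e$ is not final and $d$ is not a stopping
letter of the family $A$.
\item[(O3)] Elementwise, $\mathbf G_0\sqsubseteq\Wit\sqsubseteq\Slate$ and
$\mathbf S_0\sqsubseteq\Glate$.
\end{description}
Every sort covers $\mathbf O$, and every sort in $\mathbf G_0$ supports
$\mathbf A_0\cup\mathbf B_1\cup\Glate$. The remaining covered and supported
sorts are these:
\begin{center}
\begin{tabular}{l@{\quad}l}
sort & covers\\\hline
$G(A,i,e)$ & $S(F,i+1,d,\cdot)$ with $F\in\{K,W_A\}$ and $d\cf e$\\
$G(B,i,e)$ & $S(F,i+1,d,\cdot)$ with $F\in\{A,W_B\}$ and $d\cf e$,\\
 & and all links of $K$ and $W_A$\\
link of $K,A,B$, time $>0$ & all sorts\\
link of $W_A,W_B$, time $>0$ & the downward closure of $\mathbf B_1$\\[2mm]
sort & supports\\\hline
$G(B,i,e)$, $e$ final & $\mathbf B_{i+1}$\\
$G(A,i,e)$ & $\mathbf B_{i+1}$, and also $\mathbf A_{i+1}$ if $e$ is final\\
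$G(K,i,d)$ & $\mathbf A_{i+1}\cup\mathbf B_{i+1}$, and $S(B,i+2,e,\cdot)$ with $d\cf e$\\
$G(W_A,i,\bullet)$, $G(W_B,i,\bullet)$ & $\mathbf A_{i+1}\cup\mathbf B_{i+1}$\\
$G(W_A,i,?)$ & $\mathbf B_{i+1}$\\
member of $\mathbf S_0$ & all testers, and $\Slate$\\
witness with a hat & $\Glate$\\
$Z_F$ & all sorts
\end{tabular}
\end{center}
\end{definition}

\section{Correctness}
\label{sec:correct}

We prove in turn that the plant reflects its signature, that the signature
reflects the machine, and that synthesis is undecidable. We end with the
decidable case. The first result holds for every signature.

\begin{theorem}
\label{thm:plant}
The plant $k_\Sigma$ has a greatest solution for $f_0$ if and only if the
signature is finitely generated.
\end{theorem}
\begin{proof}
We have $\langle\Phi,\kappa,N\rangle\pbis\langle\Phi',\kappa',N'\rangle$ exactly
if $\Phi\subseteq\Phi'$, $\kappa'\in\{\kappa,0\}$, every member of $N$ is below
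one of $N'$, and every member of $N'$ is above one of $N$. All main states we
use have successors of colors $1$ and $2$. By coinduction, $\bot_\kappa$ is
below each such state of color $\kappa$ or $0$. Likewise $\top_\kappa$ is above
each such state of color $\kappa$ from which color $0$ is unreachable.

For a node $t$ of sort $\sigma$ in a finite graph, put
\[
\enc(t)=\bigl\langle{\downarrow}\sigma\cup\{\mathit{real}\},\ 1,\
C_\sigma\cup\{\enc(t'):t'\text{ a child of }t\}\bigr\rangle.
\]
This state satisfies $f_0$. It is below $[\sigma,1]$ and $[\sigma,0]$, because a
required child matches $[\rho,1]$ and $\bot_2$ matches $[\rho,0]$.

We claim that $\enc(t)\pbis\enc(s)$ if and only if $t\le s$. Inclusion of flags
expresses $t\le_0s$. In that case all constants are matched, by (S1) and because
$\bot^\rho\pbis o^+$ and $o^-\pbis\top^\rho$. By colors and flags, the only
constants above $\enc(t')$ are the $\top^\rho$ with $\rho$ above the sort of
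$t'$. The only constants below it are the $\bot^\rho$ with $\rho$ below that
sort. What remains to be matched is exactly (forth) and (back), which proves the
claim.

Now consider reachable states $x$ of a solution which are below main states of
the plant. Say that $x$ has color $\kappa\in\{1,2\}$ if it has a $u$-successor
below $a_\kappa^-$. By $f_0$ it has at least one color, and it has color
$\kappa$ if it is below a state of that color. It follows by coinduction that
$x\pbis\top_\kappa$ whenever $x$ has color $\kappa$. Moreover, if
$x\pbis[\rho,0]$ and $x$ has color $1$, then $x\pbis[\rho,1]$. Thus
\begin{equation}
\label{eq:color}
x\pbis[\rho,0]\quad\text{implies}\quad x\pbis[\rho,1]\ \text{ or }\ x\pbis\top_2.
\end{equation}
Form a finite graph with a node $(x,\sigma)$ of sort $\sigma$ whenever
$x\pbis[\sigma,1]$. Its children are the nodes $(x',\rho)$ with $x\step{u}x'$
and $\rho\in\alw(\sigma)$. The required sorts occur because $u$ is
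uncontrollable. By (\ref{eq:color}) and coinduction,
$x\pbis\enc(x,\sigma)$.

Suppose that a finite graph generates the signature. Redirect the entry state of
each $\sigma$ to the encodings of all its nodes of sort $\sigma$. The above
shows that this is a greatest solution. Conversely, let $s$ be a greatest
solution and $t$ a node of sort $\sigma$ in a finite graph. The path through the
entry state of $\sigma$ to $\enc(t)$ is a solution. Hence $\enc(t)\pbis x$ for a
reachable state $x\pbis[\sigma,1]$ of $s$, and so $t\le(x,\sigma)$. The graph
formed from $s$ therefore generates the signature.
\qed
\end{proof}

To analyze finite generation we collect the maximal nodes in one graph. Relative
to a sort $\sigma$, a node is \emph{forced} by a set $Y$ if $\sigma$ allows but
does not cover it, and it is either supported by $\sigma$ or above a member of
$Y$.

\begin{lemma}
\label{lem:max}
Every signature has a graph $\M$ with the following properties.
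\begin{description}
\item[(M1)] Every node of every graph is below a node of $\M$ of the same sort.
\item[(M2)] Distinct nodes of $\M$ of the same sort are incomparable. In
particular, a node is determined by its sort and its children.
\item[(M3)] If $t\le s$ and $s\in\M$, then (forth) holds.
\item[(M4)] A node of $\M$ has exactly one child of each sort which it allows
and covers. Every node of $\M$ forced by its children is a child.
\item[(M5)] Let $Y\subseteq\M$ be a finite set of nodes allowed by $\sigma$,
containing every required sort and no covered sort twice. Then some node of $\M$
of sort $\sigma$ has as its children exactly $Y$ and the nodes forced by $Y$.
\item[(M6)] The signature is finitely generated if and only if $\M$ is finite.
\end{description}
\end{lemma}
\begin{proof}
Take basic modal logic with the sorts as atoms. The theories of nodes of graphs
form a generated submodel $\mathcal U$ of the canonical model \cite{brv}, and
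$\mathcal U$ is itself a graph. It is compact in the Stone topology, and its
sets of children are closed. The relation $\le_n$ depends only on theories up to
depth $n$. So every node is equivalent to its theory, and the nodes of
$\mathcal U$ which are $\le_n$-above a given node form a closed set. By
compactness and Zorn's lemma, every node is below a node of $\mathcal U$ which
is maximal within the same sort. Let $M$ contain one representative of each
equivalence class of such maximal nodes.

For $t\in M$ define $M_t\subseteq M$ as follows. For each sort which $t$ allows
and covers, choose one member of that sort above a child of $t$. Add all members
forced by the children of $t$. A new node with the sort of $t$ and children
$M_t$ is above $t$, and by maximality equivalent to it. Let $\M$ be $M$ with
$M_t$ as the children of $t$. By induction on $n$, each node of $\M$ is
$\le_n$-equivalent to its original in $\mathcal U$. This gives (M1), (M2) and
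(M4).

For (M3), let $t'$ be a child of $t$ not covered by $s$. For each $n$, some
child of $s$ in $\mathcal U$ is $\le_n$-above $t'$, so by compactness one is
above $t'$. It is not covered by $s$, so it is below a member of $M_s$.

For (M5), take a new node of sort $\sigma$ with children $Y$, and a node
$s\in\M$ of that sort above it. Both clauses hold. By (back), (S2), (S3) and
(M2), the covered children of $s$ are those in $Y$, and the others are forced by
$Y$. By (forth), (S3) and (M2), the uncovered members of $Y$ are children of
$s$. Now apply (M4).

If $\M$ is finite, it generates the signature. Conversely, suppose that some
finite graph does. Each $t\in\M$ agrees up to any depth with a node of a finite
graph: unravel to that depth, keep one child for each theory of the remaining
depth, and continue in the graph on $\Sigma$ whose edges are given by $\req$. By
the pigeonhole principle, $t$ is below a generator of its sort, and hence
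equivalent to it. So $\M$ is finite.
\qed
\end{proof}

\begin{lemma}
Definitions~\ref{def:sorts} and~\ref{def:order} define a signature. The gates of
the two members of a pair are comparable only as stated in (O2).
\end{lemma}
\begin{proof}
Rules (O1) and (O2) preserve the kind of a sort. They lead from low to high
letters and types, from hats to no hats, and from $K,W_A,W_B$ towards $A$ and
then $B$. Nothing leads back along (O3), so the order is antisymmetric. The
second claim holds because letters above a non-final letter are non-final, and
letters below a non-stopping letter are non-stopping.

The listed sets are closed as (S1) demands, by the persistence of conflicts. It
suffices to check monotonicity on the generators. For (O1), use persistence and
the downward closure of finality. For gates in (O2), the upper letter is not
final. Apart from the common addition at time $0$, the upper gate thus supports
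$\mathbf B_{i+1}$ if it is in $A$, and nothing if it is in $B$. A gate of $B$
covers whatever a gate of $A$ covers. For links in (O2), either both have time
$0$, or the upper one covers everything and supports nothing. For (O3), nothing
conflicts with a start letter, so all sorts in
$\mathbf G_0\cup\mathbf S_0\cup\Wit$ cover exactly $\mathbf O$. Witnesses
support at most $\Glate$, late links support nothing, and late gates support
only late links.

A gate covers its witnesses and none of its allowed links, and supports no sort
it allows. Links, witnesses and the $Y_F$ require every sort they allow and
support none of them. The $Z_F$ require nothing and cover no sort they allow.
This gives (S2). Distinct comparable sorts allowed by one sort are always a
witness and a late link, which gives (S3).
\qed
\end{proof}

From here on, nodes belong to the graph $\M$ of this signature and are named
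after their sorts. A link allowed by a gate is \emph{absorbed} there if it is
above one of the witnesses of the gate. By (M4), all absorbed links are
children. The other link children are \emph{tails}. A gate is determined by its
sort, witnesses and tails. Early links are never absorbed. A link of $A$, $B$ or
$K$ has exactly one gate.

There is only one node of sort $Z_F$, since all its allowed children are forced.
Hence each tester sort has only one node. The stamps of rigid type, and the
gates and links of $A$ and $B$ with rigid letter $e$, require every sort they
allow, and these are again such sorts or testers. By induction on $n$, any two
nodes of one such sort are related by $\le_n$. So these nodes are unique too.

For $F\in\{A,B\}$, an \emph{$F$-trace} of a stamp $z$ is a sequence of gates
$g_0,g_1,\dots$ in which $g_0$ is the gate of a root of $z$ in $F$, and
$g_{h+1}$ is the gate of a tail of $g_h$. It is \emph{complete} if it ends in a
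final letter, and it then spells the word of a configuration. These
configurations form the set $\Conf_F(z)$. A link or gate is \emph{thin} if,
following gates and tails from it, every link has one gate of each required sort
and every gate has at most one tail. Thin nodes are finitely based.

A node $v$ with sort in $\mathbf A_0$ or of the form $Y_F$ has a single child
$v^\circ$. It \emph{accepts} a stamp $z$ if some link child of $v^\circ$ is
below no root of $z$. A witness accepts $z$ if one of its children of this kind
does. The next lemma expresses absorption by acceptance.

\begin{lemma}
\label{lem:accept}
Let $w$ be a witness and $y$ a late link, where $w$ has a hat exactly if $y$
belongs to $W_A$ or $W_B$. If $w\not\le y$, then $w$ accepts the stamp of every
gate of $y$. The converse holds if $w$ is a tester or a stamp with only two
roots. A witness which accepts a stamp also accepts every stamp below it.
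\end{lemma}
\begin{proof}
Let $v$ be as above and $z$ a stamp. In $v^\circ\le z$, the clause (back) is
void and (forth) concerns the link children of $v^\circ$. So $v$ accepts $z$
exactly if $v^\circ\not\le z$. This proves the last claim. If $g$ is a late gate
with stamp $z$, then in $v\le g$ the clause (forth) is void and (back) concerns
only $z$. So $v$ accepts $z$ exactly if $v\not\le g$.

Suppose that $w$ has no hat. Then (forth) is void for $w\le y$, and (back) asks
that the single gate of $y$ be above a child of $w$. Roots in $B$ are excluded
by their sort. If $w$ has a hat, then (back) is void, roots in $B$ are covered,
and (forth) asks that every other child of $w$ be below a gate of $y$. The claims
follow in both cases.
\qed
\end{proof}

We define the \emph{genuine stamps} $x_j,\hat x_j,\ell_j$, of sorts
$X(H_j),\hat X(H_j),X(L_j)$, by recursion on $j\in\mathbb N$. A gate of time $j$
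is \emph{genuine at $j$} if its stamp is one of these. A link is genuine at $j$
if all its gates are. For $j\le12$, take the unique nodes of the three sorts.
For $j>12$, take the word of $\gamma_j$ of the relevant type. Working backwards
with (M5), build chains in $A$ and $B$ which spell this word, using genuine gates
and giving each the next link as its only chosen link. Their first links are the
two roots. This uses only times up to $j-6$. If the word does not exist, neither
does the stamp, and assertions about it are vacuous. Note that $x_j$ and
$\hat x_j$ have the same children.

The core of the proof is the following statement $P(j)$.
\begin{description}
\item[(a)] A link allowed by a gate which is genuine at $j-1$ is absorbed there
if and only if it is not genuine at $j$.
\item[(b)] We have $\hat x_j\le x_j$, $\ell_j\le x_j$ and $\ell_j\le x_{j+1}$.
No node of sort $X(H_j)$ other than $x_j$ is above $\hat x_j$ or $\ell_j$.
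\item[(c)] Every node of sort $\hat X(H_j)$ or $X(L_j)$ other than $\hat x_j$
and $\ell_j$ is below a node of sort $X(H_j)$ other than $x_j$.
\item[(d)] If $j\ge12$, then $\ell_j$ accepts $x_{j+2}$.
\end{description}

Where $P$ holds, comparisons can ignore witnesses and absorbed links. Note first
that (forth) is void for links $y,y'$ of a pair. So $y\not\le y'$ implies that
no gate of $y$ is below the gate of $y'$, and the converse holds if $y$ is thin.
We use this without further mention.

\begin{lemma}
\label{lem:compare}
Assume $P(i)$, $P(i+1)$ and $P(i+2)$. Let $g\le_0g'$ be gates of a pair, with
letters $d$ and $e$. Let $g$ be genuine at $i$, and let $g'$ be genuine at $i$,
or at $i+1$ for the existential pair.
\begin{enumerate}
\item If $d={?}$, then $g\not\le g'$ if and only if $g'$ has a tail.
\item For a universal pair with $d\ne{?}$, if $g\not\le g'$, then $d\cf e$ fails
and some tail of $g$ is below no tail of $g'$.
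\item For the existential pair, if $g\not\le g'$, then $d\cf e$ fails and some
tail of $g'$ is above no tail of $g$.
\end{enumerate}
If $g$ is thin, the converses of 2 and 3 hold as well.
\end{lemma}
\begin{proof}
The witnesses of $g$ are covered. Each witness of $g'$ is above one of $g$, by
$P(i)$(b) and since removing its hat raises a tester. So the links absorbed at
$g'$ are also above witnesses of $g$.

1. The children of $g$ are exactly the witnesses of $g'$, and $g$ does not
support the tails of $g'$. So (back) fails exactly if there is a tail.

2. The link children of $g'$ are supported, so (back) holds. Those of $g$ are
covered exactly if $d\cf e$. Suppose that there is no conflict. Then $e$ is
neither $*$ nor final.

Let $y$ be absorbed at $g$. Then $i+1$ is late, so $e$ is not rigid. By
$P(i+1)$(a,c), the stamp of some gate of $y$ is below a node $z\ne x_{i+1}$ of
sort $X(H_{i+1})$. Take the link allowed by $g'$ whose gate has letter $*$ and
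stamp $z$. It is above $y$, because every letter conflicts with $*$. It is not
genuine, so it is absorbed at $g'$. Hence (forth) can fail only at a tail of $g$,
which proves the implication.

For the converse, let a thin tail $y$ of $g$ be below a child $y'$ of $g'$. Then
$y'$ is a link. Two uses of (back) show that its stamp is above a stamp of $y$,
which is genuine at $i+1$. By $P(i+1)$(b) and (M2), $y'$ is genuine, and so it
is a tail.

3. Here (forth) is void, and the tails of $g'$ are supported exactly if
$d\cf e$. This proves the implication. For the converse it suffices that no tail
of $g'$ is above a witness of $g$. The two gates have the same testers, and for
$i<12$ the same stamp. For $i\ge12$, a tail of $g'$ bears the stamp $x_{i+2}$.
It is not above $\ell_i$, by $P(i)$(d) and Lemma~\ref{lem:accept}.
\qed
\end{proof}

Acceptance therefore enforces a step of the machine.

\begin{lemma}
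\label{lem:sound}
Assume $P(i)$ for all $i\le N+4$. Let $j>12$, and let $z'$ be a stamp of type
$H_j$ or $L_j$ which all testers accept.
\begin{enumerate}
\item On a trace of $z'$, every gate at a position up to $N+1$ has a final letter
or a tail.
\item Let $z$ be a stamp of type $H_{j-1}$ or $L_{j-1}$ which accepts $z'$.
Suppose that its maximal $A$-traces are complete and encode configurations of
length at most $N$. Then all maximal traces of $z'$ are complete, and
\[
\Conf_A(z')\subseteq\Conf_B(z')\subseteq\varphi(\Conf_A(z)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
All gates below are reached from early links through tails. They are genuine by
$P$(a), and Lemma~\ref{lem:compare} is used only for $i\le N+2$.

1. Consider an $F$-trace. Acceptance by the tester for $W_F$ gives a link of
$W_F$ which is not below its root. Lemma~\ref{lem:compare}(2), applied to the
gates with letter $\bullet$, carries such a link along the trace. At every
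non-final letter, Lemma~\ref{lem:compare}(1) then gives a tail.

2. By part 1, a maximal trace of $z'$ is complete or passes position $N+1$, and
has no $*$ up to that position. Cut it there if necessary, obtaining
$g_0,\dots,g_m$. This spells a prefix of the word of some configuration
$\gamma'$, with $m=\min(|\gamma'|,N+1)$.

Suppose that it is a $B$-trace. Since $z$ accepts $z'$, there is an $A$-trace
$t_0,t_1$ of $z$ with $t_1\not\le g_0$. While the letter of $t_{h+1}$ is not
stopping and that of $g_h$ is not final, Lemma~\ref{lem:compare}(2) shows that
they do not conflict, and extends the trace by a gate $t_{h+2}\not\le g_{h+1}$.
When this process ends, extend the trace to a complete one, encoding $\gamma$.
The absence of conflicts gives
\[
\varphi(\gamma)|_h=\gamma'|_h\qquad\text{for }1\le h\le\min(|\gamma|-3,\,|\gamma'|-1).
\]
These views reach beyond the end of one of the two configurations. Hence
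$\gamma'=\varphi(\gamma)$. In particular $|\gamma'|\le N+1$, so the $B$-trace is
complete.

Suppose next that $g_0,\dots,g_m$ is an $A$-trace. The tester for $K$ provides a
link which is below no root of $z'$. Starting from it,
Lemma~\ref{lem:compare}(2) gives a chain of gates $t_h\not\le g_h$ of $K$, for
$h\le m$. For $1\le h<m$, the letter of $g_h$ is below or equal to that of
$t_h$. Following this same chain, Lemma~\ref{lem:compare}(3) gives a $B$-trace
with gates $g''_h$ such that $t_h\not\le g''_h$. It continues until position $m$
or a final letter, and its earlier letters do not conflict with those of the
$t_h$. Extend it to a complete trace, encoding $\gamma''$. We have already shown
that $|\gamma''|\le N+1$. For $1\le h<\min(|\gamma'|,|\gamma''|)$, the letters of
$g_h$ and $g''_h$ have a common upper bound, so they show the same view for time
$j$. Thus $\gamma'=\gamma''\in\Conf_B(z')$, and the $A$-trace is complete.
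\qed
\end{proof}

\begin{lemma}
\label{lem:P}
The statement $P(j)$ holds for every $j$.
\end{lemma}
\begin{proof}
For $j\le12$, parts (a) and (c) follow from the uniqueness of rigid stamps, as
early links are not absorbed. For $j<12$ we have $\ell_j=x_j=x_{j+1}$, which
gives (b). Now let $j\ge12$ and assume $P(i)$ for $i<j$. The chains in genuine
stamps of index at most $j+2$ use times up to $j-4$. Their chosen links are
therefore tails, and Lemma~\ref{lem:compare} applies to them. We begin with three
observations.

\emph{Uniqueness.} A stamp of type $H_j$ or $L_j$ whose maximal traces all spell
the word of $\gamma_j$ is genuine. Indeed, all gates on its traces are genuine.
By backward induction and (M2), there is only one gate and one link at each
position in each family.

\emph{Acceptance.} The testers accept every genuine stamp of index $j$. To see
this, use (M5) to build a thin chain of genuine gates of $W_A$, $W_B$ or $K$, as
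long as the word. For $K$, use the letters of the word, or their first components
if it is low. There are no conflicts, and at the final letter the sorts are
incomparable. By Lemma~\ref{lem:compare} and backward induction, the first link
is not below a root with which it forms a pair. Any other root is excluded by its
sort.

In the same way $\ell_j$ accepts $x_{j+2}$, which is (d). For $j>12$, also
$x_{j-1}$ accepts $x_j$, and $\ell_{j-1}$ accepts $\ell_j$. In these three cases
we compare position $h+1$ of the $A$-trace with position $h$ of the $B$-trace.
All predicted and shown views are those of the actual run, at two consecutive
times, so there are no conflicts. The backward induction starts at the first
position where the sorts are incomparable.

\emph{Raising.} Take a link of $A$ or $B$ with low letters, and unravel it.
Replace the low letters by their first components, or else all by their second
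components, at every node reached without passing a witness. The result is a node
of a graph and is above the original. By (M1), a node of $\M$ of the raised sort
is above the original too. In the same way every stamp of sort $X(L_j)$ or
$\hat X(H_j)$ is below one of sort $X(H_j)$.

We now prove (a) for $j>12$. If a link is not absorbed, then its stamps are
accepted by all four witnesses, by Lemma~\ref{lem:accept}. They are genuine by
Lemma~\ref{lem:sound} with $N=j-8$, and by uniqueness. Conversely, a genuine link
is not absorbed, by Lemma~\ref{lem:accept} and the acceptances above. Hats do not
affect acceptance.

For (c) with $j>12$, raise the given stamp to a node of sort $X(H_j)$. If this
node is $x_j$, then $x_{j-1}$ and the testers accept it, and so they accept the
given stamp. That stamp is then genuine, as in (a).

For (b), the inequality $\hat x_j\le x_j$ is immediate. Compare the traces of
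$\ell_j$ with those of $x_j$ or $x_{j+1}$, backwards from the final low letter.
Corresponding gates have the same witnesses. The final low gate has no link
children and supports those of the high gate. At earlier positions the tails are
related by induction. A link absorbed at the high gate is above a common witness.
A link absorbed at the low gate is below a raised link, which is then absorbed at
the high gate. So both clauses hold throughout.

Finally, let $z$ of sort $X(H_j)$ be above $w\in\{\hat x_j,\ell_j\}$. By (back),
each root of $z$ is above the root of $w$ in the same family. Suppose that a gate
$g'$ on a trace of $z$ is above the gate $g$ at the same position in $w$. Then
$g'$ has the corresponding letter of the $H_j$-word of $\gamma_j$. Both gates are
genuine, so they have the same witnesses. Suppose that the letter is not final.
By (back), every tail of $g'$ is above the tail of $g$. By (forth), the latter is
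below some child of $g'$. By (back) and (M2), this child bears the same genuine
stamp, so it is a tail. Inductively, all maximal traces of $z$ spell the word of
$\gamma_j$. Hence $z=x_j$.
\qed
\end{proof}

The second result relates the signature to the machine. Its proof must also
account for stamps which are not genuine.

\begin{theorem}
\label{thm:halt}
The signature is finitely generated if and only if the machine halts.
\end{theorem}
\begin{proof}
We use (M6) and Lemma~\ref{lem:P}. If the machine does not halt, then all $x_j$
exist. For $j\ge12$ their maximal traces have different lengths, so $\M$ is
infinite.

Suppose that it halts, and choose $N>12$ such that no genuine stamp of index $N$
exists. A gate which is genuine at $j$ is determined by its sort and a set of
links which are genuine at $j+1$. By backward induction from $N$, only finitely
many gates and links are genuine at each $j\le N$. All roots are genuine, so
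there are finitely many stamps, and all traces end before position $N$.

Consider any sequence of late gates, each of which is a gate of a tail of the
previous one. Let $z_0,z_1,\dots$ be their stamps. By Lemma~\ref{lem:accept},
$z_{h+1}$ is accepted by $z_h$ and by the testers. By Lemma~\ref{lem:sound}(1),
the maximal traces of $z_h$ are complete for $h\ge1$. Part 2 of that lemma gives
\[
\emptyset\ne\Conf_A(z_{h+1})\subseteq\varphi(\Conf_A(z_h))\qquad(h\ge1).
\]
The least length of a configuration in these sets increases with $h$ and stays
below $N$. Such sequences therefore have bounded length.

A gate is determined by its sort, witnesses and tails, and a link by its sort and
gates. Induction on the length of the longest sequence starting at a gate shows
that there are finitely many late gates and links. The early ones are genuine,
and the nodes of the remaining sorts are unique. So $\M$ is finite.
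\qed
\end{proof}

For the main result we use two standard facts. First, for a finite system $s$,
and over finitely many events and properties, the classes $\{t:t\pbis s\}$ and
$\{t:s\pbis t\}$ are defined by $\mu$-calculus formulas $\chi_s$ and $\chi^s$.
One obtains them by reading the clauses of partial bisimilarity as greatest fixed
point equations. Second, satisfiability for the $\mu$-calculus is decidable, and
every satisfiable formula has a finite model \cite{se}.

\begin{theorem}
\label{thm:main}
The set of finite plants over the events $c$ and $u$ which have a finite greatest
solution for $f_0$, with respect to partial bisimilarity, is
$\Sigma^0_1$-complete. No computable function of the plant bounds the size of a
smallest such solution.
\end{theorem}
\begin{proof}
The plant $k_\Sigma$ is computable from the machine, so
Theorems~\ref{thm:plant} and~\ref{thm:halt} reduce the halting problem to this
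set. Whether a given $s$ is a solution for $k$ is decidable. It is greatest
exactly if $f_0\wedge\chi_k\wedge\neg\chi_s$ is unsatisfiable, which is decidable
too. Enumerating the systems over the labels of $k$ shows membership in
$\Sigma^0_1$. A computable size bound would make this enumeration finite.
\qed
\end{proof}

The choice of preorder is essential. In $k_\Sigma$, give every state of color $0$
steps to both $a_1^-$ and $a_2^-$. The result is a solution which simulates the
whole plant. So all plants of the reduction have a maximally permissive solution
in the sense of \cite{source}.

The last result shows that the uncontrollable cycles of $k_\Sigma$ cannot be
avoided.

\begin{theorem}
\label{thm:acyclic}
Given a finite plant without cycles of uncontrollable steps and a $\mu$-calculus
requirement, one can decide whether a greatest solution exists, and compute one
if it does.
\end{theorem}
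\begin{proof}
Let $\psi=f\wedge\chi_k$, over the events and properties of $k$ and $f$. By
\cite{jw}, one can compute a parity automaton such that a system satisfies $\psi$
exactly if it is bisimilar to a tree with an accepting run. A \emph{move} of this
automaton consists of a state, a label, and a set $Q_e$ of states for each event
$e$. A run assigns states to nodes, with the initial state $q_0$ at the root. At
each node, its state, its label and the sets of states of its $e$-successors must
form a move. Discard the moves which occur in no accepting run; this is an
emptiness test.

By grafting subtrees, any sequence of remaining moves connected by uncontrollable
events occurs along a path in an accepting run. It thus yields an uncontrollable
path in $k$, so its length is bounded. Define a \emph{term} inductively as a move
together with, for each uncontrollable $e$, a set of terms whose states form
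$Q_e$. There are finitely many terms, and every move has one. Give each term
uncontrollable steps to these subterms, and for controllable $e$ steps to all
terms with state in $Q_e$.

Mapping the nodes of an accepted tree to their terms gives a partial
bisimulation. So every solution is below a term $t$ with state $q_0$. By grafting
at any given depth, $t$ agrees up to that depth with a model of $\psi$, and hence
with a finite one. If $s$ is a greatest solution, then $t\pbis s$ follows,
because both systems are finite. A greatest solution is therefore equivalent to
a term. It exists exactly if, for some term $t$, the formula
$\psi\wedge\neg\chi_t$ is unsatisfiable and $\psi\wedge\chi^t$ is satisfiable.
Any finite model of the latter formula is then a greatest solution.
\qed
\end{proof}

\section{Conclusions}

When partial bisimilarity governs both controllability and permissiveness, the
existence of a finite maximally permissive controlled system is undecidable for
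one fixed invariant requirement. Such a system can be found by search whenever it
exists, but no algorithm can always report its absence. Excluding uncontrollable
cycles restores decidability for the whole $\mu$-calculus. We have not determined
the complexity of that case, nor treated the variant in which controlled systems
may be infinite.

\begin{thebibliography}{99}
\bibitem{aceto} L. Aceto, I. F\'abregas, D. de Frutos Escrig,
A. Ing\'olfsd\'ottir, M. Palomino. Graphical representation of
covariant-contravariant modal formulae. arXiv:1108.4464, 2011.
\bibitem{avw} A. Arnold, A. Vincent, I. Walukiewicz. Games for synthesis of
controllers with partial observation. \emph{Theor. Comput. Sci.} 303, 2003.
\bibitem{baeten} J. Baeten, D. van Beek, B. Luttik, J. Markovski, J. Rooda. A
process-theoretic approach to supervisory control theory. \emph{American Control
Conference}, 2011.
\bibitem{bennett} C. Bennett. Logical reversibility of computation. \emph{IBM J.
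Res. Dev.} 17, 1973.
\bibitem{brv} P. Blackburn, M. de Rijke, Y. Venema. \emph{Modal Logic}. Cambridge
University Press, 2001.
\bibitem{bl} G. Boudol, K. Larsen. Graphical versus logical specifications.
\emph{Theor. Comput. Sci.} 106, 1992.
\bibitem{thesis} A. van Hulst. \emph{Control Synthesis using Modal Logic and
Partial Bisimilarity}. PhD thesis, Eindhoven University of Technology, 2016.
\bibitem{hml} A. van Hulst, M. Reniers, W. Fokkink. Maximal synthesis for
Hennessy-Milner logic. \emph{ACM Trans. Embed. Comput. Syst.} 14, 2015.
\bibitem{source} A. van Hulst, M. Reniers, W. Fokkink. Maximally permissive
controlled system synthesis for modal logic. arXiv:1408.3317, 2014.
\bibitem{journal} A. van Hulst, M. Reniers, W. Fokkink. Maximally permissive
controlled system synthesis for non-determinism and modal logic. \emph{Discrete
Event Dyn. Syst.} 27, 2017.
\bibitem{jw} D. Janin, I. Walukiewicz. Automata for the modal $\mu$-calculus and
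related results. \emph{MFCS}, 1995.
\bibitem{keiren} J. Keiren, M. Reniers. A formal comparison of controllability
definitions for deterministic and nondeterministic automata. arXiv:2508.05177,
2025.
\bibitem{pr} S. Pinchinat, S. Riedweg. You can always compute maximally
permissive controllers under partial observation when they exist. \emph{American
Control Conference}, 2005.
\bibitem{plotkin} G. Plotkin. A powerdomain construction. \emph{SIAM J. Comput.}
5, 1976.
\bibitem{rw} P. Ramadge, W. Wonham. Supervisory control of a class of discrete
event processes. \emph{SIAM J. Control Optim.} 25, 1987.
\bibitem{rutten} J. Rutten. Coalgebra, concurrency, and control. \emph{WODES},
2000.
\bibitem{se} R. Streett, E. Emerson. An automata theoretic decision procedure for
the propositional mu-calculus. \emph{Inf. Comput.} 81, 1989.
\bibitem{wang24} Y. Wang, Z. Zhu, R. van Glabbeek, S. Takai, J. Zhang, L. Tan.
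More on maximally permissive similarity control of discrete event systems.
arXiv:2407.08068, 2024.
\bibitem{wang26} Y. Wang, Z. Zhu, R. van Glabbeek, J. Zhang, Y. Li. The
similarity control problem with required events. arXiv:2602.09360, 2026.
\end{thebibliography}
\end{document}
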